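\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\phi{\varphi}
\def\epsilon{\varepsilon}
\newcommand{\fa}{\mathfrak a}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\m}{m_{\bf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp oscillatory estimates for spherical and hypergeometric functions
at the identity and a central limit theorem in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi_\lambda$ ($\lambda\in\R^n$) be the spherical functions of
$(GL_n(\F),U_n(\F))$ in the parametrization with $\phi_0\equiv1$, and let $\m$
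be their first moment function. Voit proved that
$$|\phi_\lambda(g)-e^{i\lambda\cdot\m(g)}|\le C(n)\|\lambda\|^2$$
for all $g$ and $\lambda$, with an unspecified constant $C(n)$. We find the
smallest quadratic form in $\lambda$ which may stand on the right. The best
constants turn out to be bounded in $n$, with supremum $\pi^2/2+4\ln2$ for
$\F=\R$ and $\pi^2/4$ for $\F=\mathbb C$. We obtain the optimal form for the
Heckman--Opdam hypergeometric functions of all crystallographic root systems and
all positive multiplicities. It comes from a stronger result: after centering,
the representing measures of these functions are dominated in convex order by an
explicit sum of independent log-beta variables, and this bound is attained at
infinity. As an application we prove, under a third moment condition, a normal
approximation with explicit constants for the logarithmic singular values of
products of independent biinvariant matrices of any size.
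\end{abstract}

\section{Introduction}

Let $\F$ be one of $\R,\mathbb C,\mathbb H$, with real dimension $d=1,2,4$. For
$n\ge2$ put $G:=GL_n(\F)$ and $K:=U_n(\F)$, and write
$\sigma_1(g)\ge\dots\ge\sigma_n(g)$ for the singular values of $g\in G$. We are
interested in products $S_k:=X_1\cdots X_k$ of independent random matrices with
$K$-biinvariant laws, and in the spherical functions which govern them. For a
positive definite matrix $a$ with principal minors $\Delta_r(a)$ (Dieudonn\'e
determinants if $\F=\mathbb H$) and $\Delta_0:=1$, let
$$H(a):=\bigl(\ln(\Delta_r(a)/\Delta_{r-1}(a))\bigr)_{r=1,\dots,n}\in\R^n .$$
With the Haar probability measure $du$ on $K$, the spherical functions in
question and the first moment function are
\begin{equation}\label{sph}
\phi_\lambda(g):=\int_Ke^{i\lambda\cdot H(u^*gg^*u)}\,du\quad(\lambda\in\R^n),
\qquad \m(g):=\int_KH(u^*gg^*u)\,du .
\end{equation}
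Voit \cite{V1}, who writes $\phi_{i\rho+\lambda}$ for our $\phi_\lambda$, proved
for $\F=\R,\mathbb C$ that there is a constant $C(n)$ with
\begin{equation}\label{voit}
|\phi_\lambda(g)-e^{i\lambda\cdot\m(g)}|\le C(n)\|\lambda\|^2
\qquad(g\in G,\ \lambda\in\R^n).
\end{equation}
From this he derived a central limit theorem (CLT) for
$(\ln\sigma_j(S_k))_{j\le n}$ with explicit drift and covariance, for fixed $n$
and identically distributed factors with second moments. The method goes back to
Zeuner \cite{Z} in rank one; for other approaches to the CLT see \cite{Vi},
\cite{BL}. In \cite{V2}, Voit extended (\ref{voit}) and the CLT to
$\F=\mathbb H$ and to three one-parameter families of hypergeometric functions
of type $BC$. In both papers the constants are left unspecified and may depend
on the rank.

Our first result is the optimal form of (\ref{voit}). With
$\psi:=\Gamma'/\Gamma$ put
\begin{equation}\label{Qn}
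\omega_l:=\psi'\Bigl(\frac{dl}2\Bigr)-\psi'\Bigl(\frac{d(l+1)}2\Bigr),\qquad
Q_n(\lambda):=\sum_{1\le i<j\le n}\omega_{j-i}\,(\lambda_i-\lambda_j)^2 .
\end{equation}

\begin{theorem}\label{thm-gl}
For all $n\ge2$, $g\in G$ and $\lambda\in\R^n$,
$$|\phi_\lambda(g)-e^{i\lambda\cdot\m(g)}|\le\tfrac12Q_n(\lambda).$$
Every quadratic form which bounds the left side for all $g$ and $\lambda$ is at
least $\frac12Q_n$. The best constant $C(n)$ in (\ref{voit}) is thus half the
largest eigenvalue of $Q_n$, and
$$\sup_nC(n)=\lim_{n\to\infty}C(n)=
\begin{cases}\pi^2/2+4\ln2&(\F=\R),\\ \pi^2/4&(\F=\mathbb C),\\
3\pi^2/16-\mathbf G&(\F=\mathbb H),\end{cases}$$
where $\mathbf G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ is Catalan's constant.
\end{theorem}

One has $\omega_l=l^{-2}$ for $\F=\mathbb C$, and $\omega_l\le4l^{-2}$ in all
cases. So $Q_n(\lambda)$ can be far smaller than $\|\lambda\|^2$. For instance,
if $\lambda_j=f(j/n)$ for a fixed function $f\not\equiv0$ on $[0,1]$ with
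Lipschitz constant $1$, then $Q_n(\lambda)\le2$, while $\|\lambda\|^2$ is of
order $n$.

Theorem \ref{thm-gl} is a special case of a result for arbitrary root systems.
Let $R$ be a crystallographic root system, possibly non-reduced, in a Euclidean
space $\fa$ which it need not span. Let $W$ be its Weyl group, $R_+$ a positive
subsystem, $\fa_+$ the closed positive chamber, and
$\alpha^\vee:=2\alpha/\|\alpha\|^2$. Fix a $W$-invariant multiplicity
$\kappa:R\to\,]0,\infty[$, put $\rho:=\frac12\sum_{\alpha\in R_+}\kappa_\alpha\alpha$,
and let $F_\lambda$ be the Heckman--Opdam hypergeometric function, so that
$F_\rho\equiv1$; our conventions are listed in Section 2. By a recent theorem of
McSwiggen and Sahi \cite{MS}, for which Langen \cite{L} gave a second proof,
there are compactly supported probability measures $\mu_x$ on $\fa$ with
\begin{equation}\label{mu}
F_{\rho+\lambda}(x)=\int_\fa e^{\lambda\cdot z}\,d\mu_x(z)
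\qquad(x\in\fa,\ \lambda\in\fa_{\mathbb C}).
\end{equation}
The first moment function is $\m(x):=\int z\,d\mu_x(z)$. If $(R,\kappa)$ belongs
to a Riemannian symmetric space of noncompact type, then (\ref{mu}) is the
Harish-Chandra integral, and $\mu_x$ is the law of the Iwasawa projection of
$e^xu$ for Haar distributed $u$.

For $\alpha\in R_+$ put $a_\alpha:=\rho\cdot\alpha^\vee+\frac12\kappa_{\alpha/2}>0$,
where $\kappa_{\alpha/2}:=0$ if $\alpha/2\notin R$. Take independent random
variables $B_\alpha$ with the beta distributions ${\rm Beta}(a_\alpha,\kappa_\alpha)$,
and define
\begin{equation}\label{Y}
Y:=\sum_{\alpha\in R_+}(\ln B_\alpha)\,\alpha^\vee,\qquad
Q(\lambda):=\Var(\lambda\cdot Y)=\sum_{\alpha\in R_+}\omega_\alpha\,(\lambda\cdot\alpha^\vee)^2,
\end{equation}
where $\omega_\alpha:=\psi'(a_\alpha)-\psi'(a_\alpha+\kappa_\alpha)$. The main
result of the paper reads as follows.

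\begin{theorem}\label{thm-main}
Let $R$ be any crystallographic root system and $\kappa>0$.
\begin{enumerate}
\item[\rm(1)] For every convex function $f:\fa\to\R$,
$$\sup_{x\in\fa}\ \int_\fa f(z-\m(x))\,d\mu_x(z)=Ef(Y-EY),$$
where the value $+\infty$ is allowed.
\item[\rm(2)] For all $x,\lambda\in\fa$,
$$|F_{\rho+i\lambda}(x)-e^{i\lambda\cdot\m(x)}|\le\tfrac12Q(\lambda),$$
and every quadratic form which bounds the left side for all $x$ and $\lambda$ is
at least $\frac12Q$.
\end{enumerate}
\end{theorem}

For fixed $(R,\kappa)$, a bound as in (2) with some constant could also be
extracted from the growth estimates in \cite{Sc}, \cite{NPP}. The variable $Y$
is classical too. Its Laplace transform is the Gindikin--Karpelevich product for
the $c$-function, and by the Harish-Chandra expansion it describes $\mu_x$ far
from all walls. The new statement is that this limit dominates $\mu_x$ at
\emph{every} $x$ and for \emph{every} convex test function. To our knowledge
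this has not been observed before, even for $GL_n$. To prove it we combine the
positivity theorem of \cite{MS} with a gradient formula of Schapira \cite{Sc}.
Together they show that the integral in (1) is a subsolution of the radial
Laplace equation, and a maximum principle then moves its supremum to infinity.

We now come back to the products $S_k$. Since the bounds above are uniform in
$n$, they lead to a CLT in which the size of the matrices and the laws of the
factors may vary freely. Let $\mathcal N$ be the standard normal distribution
function, and $e_1,\dots,e_n$ the standard basis.

\begin{theorem}\label{thm-clt}
Let $X_1,\dots,X_k$ be independent $G$-valued random variables with
$K$-biinvariant laws, let $V_l:=H(X_lX_l^*)$, and let $\lambda\in\R^n$. Assume
that the variables $\lambda\cdot V_l$ have third moments, and put
$$b:=\sum_{l=1}^kE(\lambda\cdot V_l),\quad s^2:=\sum_{l=1}^k\Var(\lambda\cdot V_l),\quad
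\beta:=\sum_{l=1}^kE|\lambda\cdot V_l-E(\lambda\cdot V_l)|^3 .$$
If $s>0$, then
\begin{equation}\label{be1}
\sup_{t\in\R}\bigl|P(\lambda\cdot\m(S_k)\le b+st)-\mathcal N(t)\bigr|
\le2.1\,\frac\beta{s^3}+4.3\,\frac{\sqrt{Q_n(\lambda)}}s .
\end{equation}
If moreover $\lambda=e_j$, then
\begin{equation}\label{be2}
\sup_{t\in\R}\bigl|P(2\ln\sigma_j(S_k)\le b+st)-\mathcal N(t)\bigr|
\le2.1\,\frac\beta{s^3}+\frac{15+0.4\ln n}s .
\end{equation}
\end{theorem}

For factors with a common law $\nu$, the numbers $b/k$ and $s^2/k$ are the drift
$\lambda\cdot\m(\nu)$ and the variance $\lambda\Sigma^2(\nu)\lambda^t$ of
\cite{V1}. The error is then $O(k^{-1/2})$, where \cite{V1} announces
$O(k^{-1/3})$. For fixed $n$, Berry--Esseen bounds are known for much more
general matrix products; see \cite{CSXZ} and the references there. What Theorem
\ref{thm-clt} adds is the explicit dependence on $n$ for arbitrary biinvariant
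laws. The order $\ln n$ in (\ref{be2}) cannot be lowered in this generality
(Remark \ref{rem-log}). Normal approximations with growing $n$ were obtained by
Hanin and Paouris \cite{HP} for Gaussian factors and by Dong \cite{D} for
truncated orthogonal factors. Related results on global fluctuations over
$\mathbb C$ and on the norm are in \cite{GS} and \cite{K}. The idea of comparing
$S_k$ with a sum of independent Iwasawa projections is old; see \cite{Vi},
\cite{N}.

Theorems \ref{thm-main} and \ref{thm-gl} are proved in Section 2. Section 3
contains moment and tail bounds for $\mu_x$, a multivariate normal approximation
for general root systems, and the proof of Theorem \ref{thm-clt}. Two
computations for $GL_n$ are postponed to an appendix.

\section{Proof of the convex order bound and the oscillatory estimates}

The component of $x$ orthogonal to $R$ contributes only an exponential factor to
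$F_\lambda(x)$, that is, a translation of $\mu_x$. For the proof of Theorem
\ref{thm-main} we therefore assume that $R$ spans $\fa$. Note that $\rho$ lies
in the interior of $\fa_+$, because $\kappa>0$.

Let $r_\alpha$ be the reflection in $\alpha^\perp$. The Opdam--Cherednik kernel
$G_\lambda$ is the analytic solution of
$$\partial_\eta G_\lambda(x)+\sum_{\alpha\in R_+}\kappa_\alpha(\alpha\cdot\eta)\,
\frac{G_\lambda(x)-G_\lambda(r_\alpha x)}{1-e^{-\alpha\cdot x}}
=((\lambda+\rho)\cdot\eta)\,G_\lambda(x)\qquad(\eta\in\fa)$$
with $G_\lambda(0)=1$, and $F_\lambda(x):=|W|^{-1}\sum_{w\in W}G_\lambda(wx)$.
For an orthonormal basis $(\eta_j)$ of $\fa$, the radial Laplacian is
$$L:=\sum_j\partial_{\eta_j}^2+\sum_{\alpha\in R_+}\kappa_\alpha
\coth\Bigl(\frac{\alpha\cdot x}2\Bigr)\,\partial_\alpha .$$
We use four known facts.
\begin{enumerate}
\item[(F1)] (\cite{O}, \cite{HS}.) The function $G_\lambda(x)$ is jointly
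analytic in $(\lambda,x)\in\fa_{\mathbb C}\times\fa$. Moreover $F_\rho\equiv1$
and $LF_\lambda=(\lambda\cdot\lambda-\rho\cdot\rho)F_\lambda$.
\item[(F2)] (\cite[Lemma 3.4]{Sc}.) For $\eta\in\fa$,
$$\partial_\eta F_\lambda(x)=\frac1{|W|}\sum_{w\in W}((\lambda-\rho)\cdot w\eta)\,G_\lambda(wx).$$
This is stated in \cite{Sc} for real $\lambda$ and $x\in\fa_+$, and it extends
to all $\lambda,x$ by analyticity.
\item[(F3)] (\cite[Theorem 3.2]{MS}, \cite[Theorem 2.9]{L}.) For each $x\in\fa$
there is a probability measure $\pi_x$ on the convex hull of $Wx$ with
$G_\lambda(x)=\int e^{(\lambda+\rho)\cdot z}\,d\pi_x(z)$ for all
$\lambda\in\fa_{\mathbb C}$.
\item[(F4)] (\cite[Part I, Chapters 3 and 4]{HS}; see also \cite[Section 1]{NPP}.)
For all $\lambda$ in a dense subset of $\fa$ and all $x$ in the interior of $\fa_+$,
$$F_\lambda(x)=\sum_{w\in W}c(w\lambda)\,e^{(w\lambda-\rho)\cdot x}
\sum_q\Gamma_q(w\lambda)\,e^{-q\cdot x}.$$
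Here $q$ runs through the $\mathbb N_0$-span of $R_+$, the series converge
absolutely, $\Gamma_0=1$, and
$$c(\lambda)={\rm const}\cdot\prod_{\alpha\in R_+}
\frac{\Gamma(\lambda\cdot\alpha^\vee+\frac12\kappa_{\alpha/2})}
{\Gamma(\lambda\cdot\alpha^\vee+\frac12\kappa_{\alpha/2}+\kappa_\alpha)},\qquad c(\rho)=1 .$$
\end{enumerate}
For $t>-a_\alpha$ we have
$EB_\alpha^t=\Gamma(a_\alpha+t)\Gamma(a_\alpha+\kappa_\alpha)/
(\Gamma(a_\alpha)\Gamma(a_\alpha+\kappa_\alpha+t))$. This gives
$\Var(\ln B_\alpha)=\omega_\alpha$, as used in (\ref{Y}), and
\begin{equation}\label{cY}
Ee^{\lambda\cdot Y}=c(\rho+\lambda)\qquad\text{for $\rho+\lambda$ in the interior of $\fa_+$.}
\end{equation}

We realize $\mu_x$ as a marginal of a measure on $W\times\fa$. Put
$$P_x(\{w\}\times dz):=|W|^{-1}e^{2\rho\cdot z}\,d\pi_{wx}(z).$$
By (F3) this is a positive measure of mass $F_\rho(x)=1$. We write $E_x$ for the
expectation and $({\bf w},Z)$ for the two coordinates. Then
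$E_xe^{\lambda\cdot Z}=F_{\rho+\lambda}(x)$, so $Z$ has the law $\mu_x$. This law
depends only on the orbit $Wx$, and $\|Z\|\le\|x\|$. Facts (F2) and (F1) now read
\begin{equation}\label{exp-id}
\partial_\eta E_xe^{\lambda\cdot Z}=E_x\bigl[(\lambda\cdot{\bf w}\eta)\,e^{\lambda\cdot Z}\bigr],
\qquad
LE_xe^{\lambda\cdot Z}=(\lambda\cdot\lambda+2\rho\cdot\lambda)\,E_xe^{\lambda\cdot Z},
\end{equation}
where $\partial_\eta$ and $L$ act on $x$. For continuous $f:\fa\to\R$ we define
the $W$-invariant function
$$\Phi_f(x):=E_xf(Z-\m(x)).$$

If $v$ is smooth and $W$-invariant, then $\partial_\alpha v$ vanishes on
$\alpha^\perp$. Hence $Lv$ extends continuously to $\fa$, and on $\alpha^\perp$
the term belonging to $\alpha$ equals
$2\kappa_\alpha\|\alpha\|^{-2}\partial_\alpha^2v$. In particular,
\begin{equation}\label{max}
Lv(x)\le0\quad\text{at every local maximum $x$ of $v$, whether or not $x$ lies on a wall.}
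\end{equation}

The following identity is the central step of the proof.

\begin{lemma}\label{lem-sub}
Let $p$ be a real polynomial on $\fa$ with Hessian $D^2p$, and let
$M(x):=E_x{\bf w}\in{\rm End}(\fa)$. Then $\Phi_p$ is analytic, and
$$L\Phi_p(x)=\sum_jE_x\bigl[\xi_j\cdot D^2p(Z-\m(x))\,\xi_j\bigr]
\qquad\text{with}\quad\xi_j:=({\bf w}-M(x))\eta_j .$$
In particular, if $D^2p(z)$ is positive semidefinite for $\|z\|\le2r$, then
$L\Phi_p(x)\ge0$ for $\|x\|\le r$.
\end{lemma}

\begin{proof}
Apply $p(\partial/\partial\lambda)$ at $\lambda=0$ to (\ref{exp-id}). By (F1),
$x\mapsto E_xp(Z)$ is analytic, and
\begin{equation}\label{pol-id}
\partial_\eta E_xp(Z)=E_x[\nabla p(Z)\cdot{\bf w}\eta],\qquad
LE_xp(Z)=E_x[\tr D^2p(Z)+2\rho\cdot\nabla p(Z)].
\end{equation}
For linear polynomials this says that $\partial_\eta\m=M\eta$ and $L\m=2\rho$.

The function $\Psi(x,y):=E_xp(Z-y)$ is a polynomial in $y$ whose coefficients
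are analytic in $x$, and $\Phi_p(x)=\Psi(x,\m(x))$. Off the walls the chain rule
gives
$$L\Phi_p=L_x\Psi+\nabla_y\Psi\cdot L\m
+2\sum_j(\partial_{\eta_j}\nabla_y\Psi)\cdot M\eta_j
+\sum_jM\eta_j\cdot(D_y^2\Psi)M\eta_j,$$
where $\partial_{\eta_j}$ acts on the first argument of $\Psi$ and everything is
evaluated at $y=\m(x)$. Write $J:=D^2p(Z-y)$. By (\ref{pol-id}), applied to
$p(\,\cdot-y)$ and to its partial derivatives,
\begin{align*}
L_x\Psi&=E_x[\tr J+2\rho\cdot\nabla p(Z-y)],&\nabla_y\Psi&=-E_x\nabla p(Z-y),\\
\partial_{\eta_j}\nabla_y\Psi&=-E_x[J{\bf w}\eta_j],&D_y^2\Psi&=E_xJ .
\end{align*}
As $L\m=2\rho$, the two terms containing $\nabla p$ cancel. Since $\bf w$ is
orthogonal, $\tr J=\sum_j{\bf w}\eta_j\cdot J{\bf w}\eta_j$. Therefore
$$L\Phi_p=\sum_jE_x\bigl[{\bf w}\eta_j\cdot J{\bf w}\eta_j
-2M\eta_j\cdot J{\bf w}\eta_j+M\eta_j\cdot JM\eta_j\bigr]
=\sum_jE_x[\xi_j\cdot J\xi_j].$$
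Both sides are continuous in $x$ by (F1), so the identity also holds on the
walls. The last assertion follows from $\|Z-\m(x)\|\le2\|x\|$.
\end{proof}

Next we determine the boundary values of $\Phi_f$. We say that $x\to\infty$
\emph{regularly} if $\alpha\cdot x\to\infty$ for all $\alpha\in R_+$.

\begin{lemma}\label{lem-lim}
\begin{enumerate}
\item[\rm(1)] If $x\to\infty$ regularly, then the law of $Z-x$ under $P_x$ tends
weakly to that of $Y$.
\item[\rm(2)] There is $\delta>0$ with $\sup_{x\in\fa_+}E_xe^{\delta\|Z-x\|}<\infty$.
In particular, $\m(x)-x$ is bounded on $\fa_+$.
\item[\rm(3)] If $f$ is Lipschitz, then $\Phi_f$ is bounded, and
$\Phi_f(x)\to Ef(Y-EY)$ as $x\to\infty$ regularly.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta=\rho+\lambda$ be an interior point of $\fa_+$ to which (F4) applies.
For $w\ne1$, the vector $\zeta-w\zeta$ is a nonzero combination of positive
roots with nonnegative coefficients. So $(w\zeta-\zeta)\cdot x\to-\infty$ as
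$x\to\infty$ regularly, and the series in (F4) tend to $1$ by dominated
convergence. Thus
\begin{equation}\label{lim}
E_xe^{\lambda\cdot(Z-x)}=e^{-\lambda\cdot x}F_{\rho+\lambda}(x)\longrightarrow c(\rho+\lambda).
\end{equation}
The left side is convex in $\lambda$. A sequence of convex functions which
converges on a dense subset of an open convex set converges locally uniformly on
the whole set \cite[Theorem 10.8]{Ro}. Hence (\ref{lim}) holds whenever
$\rho+\lambda$ is interior to $\fa_+$, and in particular for all $\lambda$ near
$0$. Now (\ref{cY}) and the continuity theorem for moment generating functions
give (1).

For (2) consider $v(x):=E_xe^{\rho\cdot(x-Z)/2}$. By (\ref{exp-id}) and the
Cauchy--Schwarz inequality,
$$\partial_\rho v(x)=\tfrac12E_x\bigl[(\rho\cdot\rho-\rho\cdot{\bf w}\rho)\,
e^{\rho\cdot(x-Z)/2}\bigr]\ge0 .$$
So (\ref{lim}) with $\lambda=-\rho/2$ yields
$v(x)\le\lim_{t\to\infty}v(x+t\rho)=c(\rho/2)<\infty$. Let $x\in\fa_+$. Since
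$Z$ is in the convex hull of $Wx$, the vector $x-Z$ lies in the cone generated
by $R_+$. On this cone, $\rho\cdot y\ge2\delta\|y\|$ for some $\delta>0$. This
proves (2).

By (2), $\Phi_f$ is bounded on $\fa_+$, hence on $\fa$, and the laws of $Z-x$
for $x\in\fa_+$ are uniformly integrable. Together with (1) this gives
$\m(x)-x\to EY$, and then the limit in (3).
\end{proof}

Points which go to infinity at bounded distance from a wall are not covered by
Lemma \ref{lem-lim}(1). We exclude them by means of a barrier.

\begin{lemma}\label{lem-bar}
There is a smooth $W$-invariant function $h>0$ on $\fa$ with $Lh<0$ and with the
following property: if $x_r\in\fa_+$, $\|x_r\|\to\infty$ and
$\sup_rh(x_r)<\infty$, then $x_r\to\infty$ regularly.
\end{lemma}

\begin{proof}
Choose $\theta>0$ with $\theta\|\rho\|^2<\rho\cdot\alpha$ for all simple roots
$\alpha$, and put $\lambda_\alpha:=t(\theta\rho-\alpha)$. Since
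$\rho\cdot(\theta\rho-\alpha)<0$, we can fix $t>0$ so small that
$\|\rho+\lambda_\alpha\|<\|\rho\|$ for all simple $\alpha$. Let
$h:=\sum_{\alpha\ {\rm simple}}F_{\rho+\lambda_\alpha}$. Each summand is positive
by (\ref{mu}), so $Lh<0$ by (F1). By Jensen's inequality and Lemma
\ref{lem-lim}(2), there is $c_1>0$ with
$$h(x)\ge e^{\lambda_\alpha\cdot\m(x)}\ge c_1e^{t(\theta\rho\cdot x-\alpha\cdot x)}
\qquad(x\in\fa_+,\ \alpha\text{ simple}).$$
As $R$ spans $\fa$, we also have $\rho\cdot x\ge c_2\|x\|$ on $\fa_+$ for some
$c_2>0$. Boundedness of $h(x_r)$ therefore forces
$\alpha\cdot x_r\ge\theta c_2\|x_r\|-{\rm const}\to\infty$ for each simple root
$\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $f$ be convex and Lipschitz, and let $\epsilon,r>0$. We claim that
\begin{equation}\label{ball}
\max_{\|x\|\le r}(\Phi_f-\epsilon h)(x)=\max_{\|x\|=r}(\Phi_f-\epsilon h)(x).
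\end{equation}
On the ball $\|z\|\le2r$, the function $f$ is a uniform limit of polynomials $p$
whose Hessians are positive semidefinite on that ball. To see this, mollify $f$,
add a small positive multiple of $\|z\|^2$, and approximate the result by a
polynomial in the $C^2$-norm on the ball. For such $p$, Lemmas \ref{lem-sub} and
\ref{lem-bar} give $L(\Phi_p-\epsilon h)>0$ on $\|x\|\le r$. By (\ref{max}) the
function $\Phi_p-\epsilon h$ has no local maximum with $\|x\|<r$, so
(\ref{ball}) holds for $p$. Since $\Phi_p\to\Phi_f$ uniformly on $\|x\|\le r$,
the claim follows.

Fix $x\in\fa$. By (\ref{ball}) and $W$-invariance, for each integer $r>\|x\|$
there is $x_r\in\fa_+$ with $\|x_r\|=r$ and
$$\Phi_f(x)-\epsilon h(x)\le\Phi_f(x_r)-\epsilon h(x_r)\le\Phi_f(x_r).$$
As $\Phi_f$ is bounded, the first inequality shows that $h(x_r)$ is bounded.
Hence $x_r\to\infty$ regularly, and Lemma \ref{lem-lim}(3) gives
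$\Phi_f(x)-\epsilon h(x)\le Ef(Y-EY)$. Letting $\epsilon\to0$ we get
$\sup\Phi_f\le Ef(Y-EY)$. The reverse inequality is contained in Lemma
\ref{lem-lim}(3).

An arbitrary convex $f$ is the increasing limit of convex Lipschitz functions
$f_j$, namely of maxima of finitely many affine minorants. By monotone
convergence,
$$\sup_x\Phi_f(x)=\sup_j\sup_x\Phi_{f_j}(x)=\sup_jEf_j(Y-EY)=Ef(Y-EY).$$
This proves (1).

For (2) put $U:=\lambda\cdot(Z-\m(x))$. Then $E_xU=0$, and (1) with
$f(z)=(\lambda\cdot z)^2$ gives $\sup_xE_xU^2=Q(\lambda)$. Hence
$$|F_{\rho+i\lambda}(x)-e^{i\lambda\cdot\m(x)}|=|E_x(e^{iU}-1-iU)|
\le\tfrac12E_xU^2\le\tfrac12Q(\lambda).$$
Suppose that a quadratic form $\tilde Q$ is also an upper bound. Then
$|E_x(e^{itU}-1-itU)|\le t^2\tilde Q(\lambda)$ for all real $t$. Dividing by
$t^2$ and letting $t\to0$ we find $\frac12E_xU^2\le\tilde Q(\lambda)$. The
supremum over $x$ gives $\frac12Q\le\tilde Q$.
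\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gl}]
Take $\fa=\R^n$, $R_+=\{e_i-e_j:i<j\}$ and $\kappa\equiv d/2$. The
Harish-Chandra integral for $(G,K)$ states that
\begin{equation}\label{dict}
\phi_\lambda(g)=F_{\rho+i\lambda}(x(g)),\qquad
x(g):=(2\ln\sigma_1(g),\dots,2\ln\sigma_n(g));
\end{equation}
see (2.3) and (2.5) in \cite{V2}, where the roots are scaled by a factor $2$. In
particular $\m(g)=\m(x(g))$. For $\alpha=e_i-e_j$ we have $\alpha^\vee=\alpha$
and $a_\alpha=d(j-i)/2$. Thus $\omega_\alpha=\omega_{j-i}$ and $Q=Q_n$, and the
estimate and its optimality follow from Theorem \ref{thm-main}(2). The supremum
and the limit of $C(n)$ are computed in Lemma \ref{lem-const}.
\end{proof}

\section{Moment bounds and the proof of the normal approximation}

We keep the setting of Theorem \ref{thm-main}. Other choices of the convex
function give further uniform bounds.

\begin{corollary}\label{cor-mom}
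Let $x,\lambda\in\fa$.
\begin{enumerate}
\item[\rm(1)] If $\rho+\lambda$ is an interior point of $\fa_+$, then
$$1\le F_{\rho+\lambda}(x)\,e^{-\lambda\cdot\m(x)}\le c(\rho+\lambda)\,e^{-\lambda\cdot EY},$$
and neither bound can be improved uniformly in $x$.
\item[\rm(2)] Let $\ell(\lambda):=\max_{\alpha\in R_+}|\lambda\cdot\alpha^\vee|/a_\alpha$.
For all $r>0$,
$$\mu_x\bigl\{z:\ \lambda\cdot(z-\m(x))>\sqrt{2Q(\lambda)r}+\ell(\lambda)r\bigr\}\le e^{-r}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound in (1) is Jensen's inequality, with equality at $x=0$. The upper
bound and its sharpness follow from (\ref{cY}) and Theorem \ref{thm-main}(1) for
$f(z)=e^{\lambda\cdot z}$.

For (2) we may assume $\ell:=\ell(\lambda)>0$, since otherwise $Q(\lambda)=0$
and $\lambda\cdot z$ is constant $\mu_x$-almost everywhere. For $0\le t<1/\ell$
let $\Lambda(t):=\ln Ee^{t\lambda\cdot(Y-EY)}$. The series
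$\psi'(a)=\sum_{j\ge0}(a+j)^{-2}$ gives
$$\Lambda''(t)=\sum_{\alpha\in R_+}(\lambda\cdot\alpha^\vee)^2\sum_{j\ge0}
\int_0^{\kappa_\alpha}\frac{2\,dy}{(a_\alpha+t\lambda\cdot\alpha^\vee+j+y)^3}
\le\frac{Q(\lambda)}{(1-\ell t)^3},$$
because $a_\alpha+t\lambda\cdot\alpha^\vee+j+y\ge(1-\ell t)(a_\alpha+j+y)$. As
$\Lambda(0)=\Lambda'(0)=0$, we get $\Lambda(t)\le Q(\lambda)t^2/(2(1-\ell t))$.
By Theorem \ref{thm-main}(1), the same bound holds for
$\ln\int e^{t\lambda\cdot(z-\m(x))}d\mu_x(z)$. The claim is now the usual
Chernoff bound for sub-gamma variables \cite[Section 2.4]{BLM}.
\end{proof}

For $GL_n(\F)$ we have $\ell(\lambda)=\frac2d\max_j|\lambda_j-\lambda_{j+1}|$.
Part (2) is then a concentration inequality for the logarithms of the principal
minors of $u^*au$, with $u$ Haar distributed. It does not depend on the positive
definite matrix $a$, however badly conditioned $a$ may be.

We turn to the normal approximation. Let $\gamma$ be the standard Gaussian
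measure on $\R^p$. Let $\mathcal B$ be either the class of convex Borel sets in
$\R^p$ or, for $p=1$, the class of open and closed left half-lines. For a random
vector $T$ put
$$d_{\mathcal B}(T):=\sup_{B\in\mathcal B}|P(T\in B)-\gamma(B)| .$$
For $B\in\mathcal B$ and $r\ge0$, the sets $B^r:=\{y:{\rm dist}(y,B)\le r\}$ and
$B_r:=\{y:{\rm dist}(y,\R^p\setminus B)>r\}$ belong to $\mathcal B$. Put
$$(c_0,h_0):=\begin{cases}(42p^{1/4}+16,\ 4p^{1/4})&\text{for convex sets},\\
(0.56,\ (2\pi)^{-1/2})&\text{for half-lines}.\end{cases}$$
We need two known inequalities. First,
\begin{equation}\label{perim}
\gamma(B^r\setminus B)\le h_0r,\qquad\gamma(B\setminus B_r)\le h_0r .
\end{equation}
This is clear for half-lines; for convex sets see \cite{Ba}, \cite{Be}. Second,
if $T$ is a sum of independent centered vectors $T_l$ and has identity
covariance, then by \cite{Ra} and \cite{Sh} respectively,
\begin{equation}\label{classical}
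d_{\mathcal B}(T)\le c_0\sum_lE\|T_l\|^3 .
\end{equation}

The next lemma transfers such a bound to a nearby random vector. The error is
linear in $\delta$ because the hypothesis holds conditionally. This is where the
uniformity in $x$ in Theorem \ref{thm-main} will be used.

\begin{lemma}\label{lem-transfer}
Let $U,T$ be random vectors in $\R^p$ with $E(\|T-U\|^2\mid U)\le\delta^2$
almost surely. Then
$$d_{\mathcal B}(U)\le\tfrac{11}3d_{\mathcal B}(T)+\tfrac{32}3h_0\delta .$$
\end{lemma}

\begin{proof}
Let $\epsilon:=d_{\mathcal B}(T)$, and assume $\delta>0$. Fix $B\in\mathcal B$
with $B\ne\emptyset,\R^p$, and put $\tau(y):={\rm dist}(y,\partial B)$. Since
$\{\tau\le r\}=B^r\setminus B_r$, we get $P(\tau(T)\le r)\le2\epsilon+2h_0r$
from (\ref{perim}). By Chebyshev's inequality,
$P(\|T-U\|\le2\delta\mid U)\ge3/4$. As $\tau$ has Lipschitz constant $1$,
$$P(\tau(U)\le r)\le\tfrac43P(\tau(T)\le r+2\delta)
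\le\tfrac83\bigl(\epsilon+h_0(r+2\delta)\bigr).$$
If exactly one of $U,T$ lies in $B$, then $\|T-U\|\ge\tau(U)$. Using the
conditional Chebyshev inequality once more, we obtain
\begin{align*}
|P(U\in B)-P(T\in B)|&\le E\min\bigl(1,\delta^2/\tau(U)^2\bigr)\\
&=\int_\delta^\infty P(\tau(U)\le r)\,\frac{2\delta^2}{r^3}\,dr
\le\tfrac83(\epsilon+4h_0\delta).
\end{align*}
Adding $|P(T\in B)-\gamma(B)|\le\epsilon$ completes the proof.
\end{proof}

Let $\nu_1,\dots,\nu_k$ be probability measures on $\fa_+$. We assume that $S$
is an $\fa_+$-valued random variable with
\begin{equation}\label{walk}
EF_{\rho+i\lambda}(S)=\prod_{l=1}^k\int F_{\rho+i\lambda}\,d\nu_l\qquad(\lambda\in\fa).
\end{equation}
This holds for the radial part of a product of independent biinvariant factors
on any Riemannian symmetric space of noncompact type, and for the hypergroup
random walks of type $BC$ in \cite{V2}. We do not claim that such an $S$ exists
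for all $\kappa$ and $\nu_l$. Let $V_1,\dots,V_k$ be independent random vectors
with the laws $\int\mu_x\,d\nu_l(x)$. These mixtures are well defined, since
$x\mapsto\mu_x$ is weakly continuous by (\ref{mu}).

\begin{theorem}\label{thm-multi}
Assume (\ref{walk}). Let $A:\fa\to\R^p$ be a linear map such that the vectors
$AV_l$ have third moments and their sum has identity covariance. Put
$b_A:=\sum_lE(AV_l)$ and
$$\beta_A:=\sum_{l=1}^kE\|AV_l-E(AV_l)\|^3,\quad
\delta_A^2:=\sum_{\alpha\in R_+}\omega_\alpha\|A\alpha^\vee\|^2,\quad
D_A:=\sup_{x\in\fa_+}\|A(x-\m(x))\| .$$
Then $D_A<\infty$, and
\begin{align*}
d_{\mathcal B}(A\m(S)-b_A)&\le\tfrac{11}3c_0\beta_A+\tfrac{32}3h_0\delta_A,\\
d_{\mathcal B}(AS-b_A)&\le\tfrac{11}3c_0\beta_A+\tfrac{32}3h_0\delta_A+h_0D_A .
\end{align*}
\end{theorem}

\begin{proof}
Finiteness of $D_A$ follows from Lemma \ref{lem-lim}(2). On an enlarged
probability space, let $Z$ have the conditional law $\mu_S$ given $S$. By
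(\ref{mu}) and (\ref{walk}), the vectors $Z$ and $V_1+\dots+V_k$ have the same
characteristic function. Hence $T:=AZ-b_A$ satisfies
$d_{\mathcal B}(T)\le c_0\beta_A$ by (\ref{classical}). Let $U:=A\m(S)-b_A$.
Theorem \ref{thm-main}(1) for $f(z)=\|Az\|^2$ gives
\begin{equation}\label{coupling}
E(\|T-U\|^2\mid S)\le E\|A(Y-EY)\|^2=\delta_A^2 .
\end{equation}
As $U$ is a function of $S$, Lemma \ref{lem-transfer} yields the first estimate.
Moreover $\|AS-b_A-U\|\le D_A$, so
$$P(U\in B_{D_A})\le P(AS-b_A\in B)\le P(U\in B^{D_A})\qquad(B\in\mathcal B).$$
The second estimate now follows from the first and (\ref{perim}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-clt}]
We use (\ref{dict}). Since the $X_l$ are independent and biinvariant, the
functional equation of the spherical functions gives
$E\phi_\xi(S_k)=\prod_lE\phi_\xi(X_l)$ for all $\xi\in\R^n$. This is
(\ref{walk}) for $S=x(S_k)$ and the laws $\nu_l$ of $x(X_l)$. For each $u\in K$,
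the matrix $u^*X_l$ has the same law as $X_l$. By (\ref{sph}), the vector
$H(X_lX_l^*)$ thus has the characteristic function $E\phi_\xi(X_l)$, and hence
the law $\int\mu_x\,d\nu_l(x)$.

Apply Theorem \ref{thm-multi} to half-lines and $Az:=\lambda\cdot z/s$. Then
$b_A=b/s$, $\beta_A=\beta/s^3$ and $\delta_A=\sqrt{Q_n(\lambda)}/s$. As
$\frac{11}3\cdot0.56<2.1$ and $\frac{32}3(2\pi)^{-1/2}<4.3$, we obtain
(\ref{be1}). For $\lambda=e_j$ we have
$$Q_n(e_j)\le2\sum_{l\ge1}\omega_l=2\psi'(d/2)\le\pi^2,$$
and $D_A\le(2+\ln n)/s$ by Lemma \ref{lem-mean}. Since $(2\pi)^{-1/2}<0.4$ and
$4.3\pi+0.8<15$, this gives (\ref{be2}).
\end{proof}

\begin{remark}
Inequality (\ref{coupling}) needs no third moments. Consider a triangular array
in which $p$ is fixed, while $R$, $\kappa$, the $\nu_l$ and $A$ may vary. If the
centered vectors $AV_l$ satisfy Lindeberg's condition and $\delta_A+D_A\to0$,
then (\ref{coupling}) shows that $AS-b_A$ is asymptotically standard normal. For
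fixed $n$ and identically distributed factors, the same coupling gives back the
CLT of \cite{V1}.
\end{remark}

\begin{remark}\label{rem-log}
The term $\ln n$ in (\ref{be2}) cannot be replaced by $o(\ln n)$, whatever the
constants. Let $k=n$, let $N_1,\dots,N_k$ be centered normal variables with
variance $(\ln n)^2/k$, and let $u_0,\dots,u_k\in K$ be Haar distributed, all
independent. Put
$$X_1:=e^{N_1/2}u_0\,{\rm diag}(e^{t/2},1,\dots,1)\,u_1,\qquad
X_l:=e^{N_l/2}u_l\quad(l\ge2),$$
with $t>0$, and take $\lambda=e_1$. Then $2\ln\sigma_1(S_k)=t+\sum_lN_l$. As
$t\to\infty$,
$$b-t=\int_K\ln\bigl(|u_{11}|^2+e^{-t}(1-|u_{11}|^2)\bigr)\,du
\longrightarrow\psi(d/2)-\psi(dn/2).$$
So we may choose $t=t_n$ with $b=t-\ln n+O(1)$. By Corollary \ref{cor-mom}(2)
for $\pm e_1$, the second and third absolute central moments of
$e_1\cdot V_1-N_1$ are bounded in $n$. Hence $s/\ln n\to1$ and $\beta/s^3\to0$.
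But $(2\ln\sigma_1(S_k)-b)/s$ tends in distribution to a normal law with mean
$1$.
\end{remark}

\section{Appendix}

This section contains the two computations for $GL_n(\F)$ which were used above.

\begin{lemma}\label{lem-const}
Let $C(n)$ be half the largest eigenvalue of $Q_n$. Then
$$\sup_nC(n)=\lim_{n\to\infty}C(n)=2\sum_{l\ {\rm odd}}\omega_l,$$
and this number has the values stated in Theorem \ref{thm-gl}. Moreover
$\omega_l\le4l^{-2}$ for all $l\ge1$.
\end{lemma}

\begin{proof}
From $\psi'(a)=\int_0^\infty te^{-at}(1-e^{-t})^{-1}dt$ we get
\begin{equation}\label{omega-int}
\omega_l=\int_0^\infty e^{-dlt/2}\,\frac{t(1-e^{-dt/2})}{1-e^{-t}}\,dt .
\end{equation}
For $0<q<1$, the function
$$\sum_{l\ge1}q^l\cos l\theta=\frac12\Bigl(\frac{1-q^2}{1-2q\cos\theta+q^2}-1\Bigr)$$
is minimal at $\theta=\pi$. By (\ref{omega-int}), the same is true of
$\sum_l\omega_l\cos l\theta$. With $\Omega:=\sum_{l\ {\rm odd}}\omega_l$ we thus
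have $\sum_l\omega_l(1-\cos l\theta)\le2\Omega$. Extend $\lambda\in\R^n$ by zeros
to a sequence on $\mathbb Z$, and let
$\hat\lambda(\theta):=\sum_j\lambda_je^{ij\theta}$. By Parseval's identity,
\begin{align*}
Q_n(\lambda)&\le\sum_{l\ge1}\omega_l\sum_{j\in\mathbb Z}(\lambda_j-\lambda_{j+l})^2\\
&=\frac1\pi\int_0^{2\pi}|\hat\lambda(\theta)|^2\sum_{l\ge1}\omega_l(1-\cos l\theta)\,d\theta
\le4\Omega\|\lambda\|^2 .
\end{align*}
So $C(n)\le2\Omega$. The choice $\lambda_j=(-1)^j$ gives
$C(n)\ge2\sum_{l<n,\ l\ {\rm odd}}(1-l/n)\,\omega_l$, which tends to $2\Omega$.

For $d=2$ we have $\omega_l=l^{-2}$ and $2\Omega=\pi^2/4$. For $d=4$ we have
$\omega_l=(2l)^{-2}+(2l+1)^{-2}$, and so
$$2\Omega=\frac{\pi^2}{16}+2\sum_{j\ge0}\frac1{(4j+3)^2}
=\frac{\pi^2}{16}+\frac{\pi^2}8-\mathbf G .$$
For $d=1$ we have $\omega_l=4\sum_{j\ge0}(-1)^j(l+j)^{-2}\le4l^{-2}$. Summing
(\ref{omega-int}) over odd $l$ and substituting $t=2y$, $q=e^{-y}$, we find
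$$\Omega=\int_0^\infty\frac{4yq\,dy}{(1-q)(1+q)^2}
=\int_0^\infty y\Bigl(\frac q{1-q}+\frac q{1+q}+\frac{2q}{(1+q)^2}\Bigr)dy
=\frac{\pi^2}6+\frac{\pi^2}{12}+2\ln2 .$$
Thus $2\Omega=\pi^2/2+4\ln2$.
\end{proof}

The second lemma is a quantitative form of Lemma 3.1(3) in \cite{V1}. Arguments
of this kind are familiar from randomized rank-revealing factorizations; see
\cite{DDH}.

\begin{lemma}\label{lem-mean}
For $g\in G$ and $1\le j\le n$, the $j$-th component of $\m(g)$ satisfies
$$\psi\Bigl(\frac d2\Bigr)-\psi\Bigl(\frac{d(n-j+1)}2\Bigr)
\le\m(g)_j-2\ln\sigma_j(g)\le\psi\Bigl(\frac{dj}2\Bigr)-\psi\Bigl(\frac d2\Bigr).$$
In particular, $|\m(g)_j-2\ln\sigma_j(g)|\le2+\ln n$.
\end{lemma}

\begin{proof}
Assume that $gg^*=a={\rm diag}(a_1,\dots,a_n)$ with $a_i=\sigma_i(g)^2$. Let
$u\in K$ be Haar distributed with columns $u_1,\dots,u_n$, and let
$\mathcal E_j:={\rm span}(u_1,\dots,u_j)$, with scalars acting from the right.
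By the Schur complement formula,
$$e^{H_j(u^*au)}=\min\{y^*ay:\ y\in u_j+\mathcal E_{j-1}\}.$$
If $y$ is uniform on the unit sphere of $\F^N$ and $v$ is a fixed unit vector,
then $|v^*y|^2$ has the law ${\rm Beta}(d/2,d(N-1)/2)$ for $N\ge2$, and equals
$1$ for $N=1$. In both cases,
\begin{equation}\label{logsphere}
E\ln|v^*y|^2=\psi(d/2)-\psi(dN/2).
\end{equation}

For the lower bound choose, as a measurable function of $u_1,\dots,u_{j-1}$, a
unit vector $v\in{\rm span}(e_1,\dots,e_j)$ orthogonal to $\mathcal E_{j-1}$.
Every $y\in u_j+\mathcal E_{j-1}$ satisfies
$y^*ay\ge a_j|v^*y|^2=a_j|v^*u_j|^2$. Given $u_1,\dots,u_{j-1}$, the vector
$u_j$ is uniform on the unit sphere of $\mathcal E_{j-1}^\perp$. Now apply
(\ref{logsphere}) with $N=n-j+1$.

For the upper bound choose, as a measurable function of $\mathcal E_j$, a unit
vector $v\in\mathcal E_j\cap{\rm span}(e_j,\dots,e_n)$. Given $\mathcal E_j$,
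the vector $u_j$ is uniform on the unit sphere of $\mathcal E_j$. So
$y:=v(u_j^*v)^{-1}$ is defined almost surely. It lies in $u_j+\mathcal E_{j-1}$
and satisfies $y^*ay\le a_j|v^*u_j|^{-2}$. Now apply (\ref{logsphere}) with
$N=j$.

The last assertion follows from $\ln t-1/t<\psi(t)<\ln t$ for $t>0$.
\end{proof}

\end{document}
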